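# The Type Theory of MDPs by Independent Restarts: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of types prices an atypical empirical measure by a relative entropy. For the state–action process of a finite Markov decision process, Banerjee et al. [2026] give a finite-sample upper bound and a matching lower exponent along a subsequence, with zeros allowed in the kernel. We prove their theorem in about a page, from the Markov property and Chebyshev's inequality. The idea is to restart the tilted chain independently about $\sqrt n$ times, so that its long-run behavior never matters. The proof uses no path counting, spectral theory or ergodic theorem, and it never perturbs the target measure. It also gives the lower exponent along the whole sequence.

## 1 Introduction

Under a fixed Markov policy, the state–action pairs $Z_i=(X_i,a_i)$ of a finite Markov decision process (MDP) form a Markov chain. Count-based estimates of the dynamics, and the value estimates built from them, are functions of the empirical pair measure

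$$L_n(o,p):=\frac1n\sum_{i=1}^{n}\mathbb 1[Z_{i-1}=o,\ Z_i=p].$$

The main result of Banerjee, Chakrabarty, Bhattacharya, and Samanta [2026, Theorem 4.1] bounds the probability that $L_n$ lies in a set of balanced measures. The exponent is a conditional Kullback–Leibler divergence.

The difficulty is in the lower bound. To bring $L_n$ near a target $\nu$, one would like to run the stationary chain whose pairs have law $\nu$, called the *tilted chain*. That chain may be reducible, and then a single run need not resemble $\nu$. However, the *expected* pair measure of a run is always exactly $\nu$, so an average of independent runs does resemble $\nu$. Joining about $\sqrt n$ runs into one closed trajectory costs only a factor $e^{-O(\sqrt n)}$. Our contributions are as follows.

1. **A proof from first principles.** We derive both halves of the theorem from one likelihood identity. The only limit theorem needed is replaced by the variance of an average of independent vectors.
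2. **A stronger conclusion from the same argument.** No subsequence is needed, and the lower exponent comes from an explicit inequality valid for all large $n$.

Section 2 compares earlier proofs, and Section 3 sets up notation. Section 4 states the theorem and outlines the argument, and Section 5 records an application. The complete proof is in Appendix A.

## 2 Background and Related Literature

Several routes lead to the lower exponent. The *combinatorial* route counts paths with prescribed transition frequencies [Whittle, 1955, Davisson et al., 1981, Natarajan, 1985, Csiszár et al., 1987]; Vidyasagar [2014] gives a streamlined account. It needs a count of Eulerian circuits, entropy estimates for multinomial coefficients, and approximation by realizable types. Banerjee et al. [2026] follow this route.

The *spectral* route combines the Perron–Frobenius and Gärtner–Ellis theorems and then evaluates a Legendre transform [Dembo and Zeitouni, 2010, Section 3.1]. The *subadditive* route produces an abstract rate function, which must then be identified [Dembo and Zeitouni, 2010, Chapter 6]. Daures [2025] extends it to reducible chains.

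The shortest earlier proof we know, and the closest to ours, is the *change of measure* going back to Donsker and Varadhan [1975]; see Dupuis and Ellis [1997, Chapter 8] and Eckstein [2017]. Beyond the likelihood identity, it has three steps:

1. Perturb $\nu$, usually by mixing in the stationary pair law of the true chain, so that the tilted chain becomes irreducible.
2. Apply the ergodic theorem to the pairs of that chain.
3. Undo the perturbation using convexity or continuity of the rate.

We keep the likelihood identity and replace all three steps by one variance bound. In exchange we divide time into blocks. The same division closes the trajectory, which any proof must do because the theorem concerns balanced measures.

The ingredients have precedents. Our upper bound is the standard likelihood argument of the method of types [Csiszár, 1998]. Joining words across short gaps is the basic device of subadditive proofs. Föllmer and Orey [1988], among others, use independent blocks to approximate a stationary law by ergodic ones, to which an ergodic theorem is then applied. What we add is the observation that, if the number and length of the blocks grow together, Chebyshev's inequality finishes the proof directly. We are not aware of a published proof in this form.

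**Open question.** The question we answer is therefore: *can the type bounds be proved, with zeros allowed, without either counting paths or using the limit theory of Markov chains?*

## 3 Problem Statement

**Notations.** Let $S$ be the finite state–action space and $m=|S|$. Let $(Z_i)_{i\ge0}$ be a Markov chain on $S$ with transition matrix $P$ and arbitrary initial law $\mu$. Banerjee et al. write $\widetilde\chi$, $M_{pair}$ and $L_n^{(2)}$ for $S$, $P$ and $L_n$. We use the Euclidean inner product and norm on $\mathbb R^{S\times S}$, so probability vectors have norm at most $1$.

For a word $w=(w_0,\dots,w_t)$ with $t\ge1$ and a stochastic matrix $A$, put

$$L(w)_{o,p}:=\frac1t\sum_{i=1}^t\mathbb 1[w_{i-1}=o,\ w_i=p],\qquad A[w]:=\prod_{i=1}^tA(w_{i-1},w_i).$$

Thus $L_n=L(Z_0,\dots,Z_n)$.

For a probability measure $\nu$ on $S^2$, let $\bar\nu_o=\sum_p\nu_{o,p}$. We call $\nu$ *balanced* if also $\bar\nu_o=\sum_p\nu_{p,o}$ for every $o$. The balanced probability measures form the set $\mathcal M_c$, and interiors are taken relative to $\mathcal M_c$. If $w_t=w_0$, then $L(w)\in\mathcal M_c$, because the word enters each state as often as it leaves it. Finally, define

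$$\mathsf D(\nu\|P):=\sum_{(o,p):\,\nu_{o,p}>0}\nu_{o,p}\log\frac{\nu_{o,p}/\bar\nu_o}{P(o,p)},$$

which is $+\infty$ if $\nu$ charges a zero of $P$. The rate is $I(\nu):=\mathsf D(\nu\|P)$ on $\mathcal M_c$, and $I:=\infty$ elsewhere.

**Remark 3.1.** We count $n$ transitions and divide by $n$, as Banerjee et al. do in their Appendices C and E. The display in their theorem counts $n-1$ transitions and divides by $n$. That measure has mass less than one and never lies in $\mathcal M_c$, so the normalization has to be settled before the lower bound makes sense. Appendix C shows that our proof covers their displayed convention too.

## 4 Theoretical Results

**Theorem 4.1** (Finite-sample upper bound and lower exponent)**.** *Suppose that all entries of $P^\kappa$ are positive for some integer $\kappa\ge1$. Then, for every $\mathcal O\subseteq\mathcal M_c$ and every $n\ge1$,*

$$\mathbb P(L_n\in\mathcal O)\le(n+1)^{m^2}\exp\Big(-n\inf_{\nu\in\mathcal O}I(\nu)\Big).\tag{4.1}$$

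*Moreover,*

$$\liminf_{n\to\infty}\frac1n\log\mathbb P(L_n\in\mathcal O)\ge-\inf_{\nu\in\mathcal O^\circ}I(\nu).\tag{4.2}$$

**Remark 4.2.** This implies Theorem 4.1 of Banerjee et al., which has the exponent $m^2+\lceil\log_2m\rceil$ in the prefactor and asserts (4.2) only along a subsequence. As in their paper, the upper bound needs no assumption on $P$.

**Proof Sketch.** The four steps are carried out in Appendix A.

**Step 1:** On words with pair measure $\nu$, the likelihood ratio of the true kernel to the tilted one is exactly $e^{-nI(\nu)}$. This gives (4.1).

**Step 2:** Draw $b\approx\sqrt n$ independent runs of the tilted chain, each with $b$ transitions. With probability at least $1/2$, their average pair measure is within $\sqrt{2/b}$ of $\nu$.

**Step 3:** Require the true chain to spell these runs, with gaps between them, and to end where it began. Each gap costs at most a constant factor.

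**Step 4:** The gaps affect the pair measure and the normalized log-probability by $o(1)$, which gives (4.2). □

**Example 4.3.** Let $S=\{1,2\}$, let $P$ be positive, and let $\nu_{1,1}=\nu_{2,2}=1/2$. No word has pair measure $\nu$, and the tilted chain never changes state. The counting proof and the usual change of measure must both move away from $\nu$. In our proof, about half of the runs stay at $1$ and the rest stay at $2$, and no special treatment is needed.

## 5 Applications

An observed trajectory need not end where it began, so confidence statements require a bound for unbalanced values of $L_n$ as well. Step 1 does not use balance, and so it gives the following standard guarantee, proved in Appendix B.

**Proposition 5.1** (Uncertainty quantification)**.** *For $\beta>0$, let $\mathcal U_\beta$ be the set of stochastic matrices $A$ with $\mathsf D(L_n\|A)\le\beta$. For every real function $\psi$ of the transition matrix and every $n\ge1$,*

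$$\mathbb P\Big(\psi(P)<\inf_{A\in\mathcal U_\beta}\psi(A)\Big)\le(n+1)^{m^2}e^{-n\beta}.$$

Taking $\psi$ to be a discounted value or $Q$-value gives pessimistic estimates of the kind in Banerjee et al. [2026, Propositions 4.4 and 5.1].

## 6 Conclusion

The type bounds for a finite ergodic state–action chain follow from a likelihood identity and a variance bound. Independent restarts treat every balanced target of finite cost in the same way, whatever its support.

**Limitations and Future Outlook.** For fixed $\nu$, our explicit lower bound (A.4) concerns a ball of radius $O(n^{-1/4})$ and loses $O(n^{3/4})$ in the exponent. This suffices for the full theorem. Counting remains the better tool for the finer task of estimating a single realizable type up to a polynomial factor.

## A Proof of Theorem 4.1

Given a probability measure $\nu$ on $S^2$ with $\mathsf D(\nu\|P)<\infty$, choose a stochastic matrix $Q$ with $\nu_{o,p}=\bar\nu_oQ(o,p)$. Rows with $\bar\nu_o=0$ are arbitrary. Let $g=\log(Q/P)$ entrywise on the support of $\nu$, and $g=0$ elsewhere. Then $\langle g,\nu\rangle=\mathsf D(\nu\|P)$. Every word $w$ with $t$ transitions, all in the support of $\nu$, satisfies

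$$P[w]=Q[w]\,e^{-t\langle g,L(w)\rangle}.\tag{A.1}$$

**Step I: The upper bound.** If $\mathbb P(L_n=\nu)>0$, then $\nu$ charges no zero of $P$, and (A.1) gives

$$\mathbb P(L_n=\nu)=e^{-n\mathsf D(\nu\|P)}\sum_{w\in S^{n+1}:\,L(w)=\nu}\mu(w_0)\,Q[w]\ \le\ e^{-n\mathsf D(\nu\|P)},\tag{A.2}$$

because the sum is a probability for the chain with kernel $Q$. The entries of $nL_n$ lie in $\{0,\dots,n\}$, so $L_n$ takes at most $(n+1)^{m^2}$ values. Summing over those in $\mathcal O$ proves (4.1).

**Step II: Independent runs.** Fix $\nu\in\mathcal M_c$ with $I(\nu)<\infty$. Let $n\ge(\kappa+1)^2$, and put $b=\lfloor\sqrt n\rfloor-\kappa\ge1$ and $\varepsilon=\sqrt{2/b}$. For a tuple $y=(y^1,\dots,y^b)$ of words in $S^{b+1}$, define

$$q(y):=\prod_{j=1}^b\bar\nu_{y^j_0}\,Q[y^j],\qquad\Lambda(y):=\frac1b\sum_{j=1}^bL(y^j).$$

Under the law $q$, the words are independent runs of $Q$ started from $\bar\nu$. Balance says that $\bar\nu Q=\bar\nu$, so every transition of every run has law $\nu$. Hence the $L(y^j)$ are independent vectors with mean $\nu$ and norm at most $1$, and

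$$\mathbb E_q\|\Lambda-\nu\|^2\le 1/b.$$

By Chebyshev's inequality, the set $G:=\{y:q(y)>0,\ \|\Lambda(y)-\nu\|\le\varepsilon\}$ has $q(G)\ge1/2$.

**Step III: Joining the runs.** Let $\delta>0$ be the smallest entry of $P^\kappa$. For $t\ge\kappa$, each entry of $P^t=P^{t-\kappa}P^\kappa$ is an average of entries of $P^\kappa$, so it is also at least $\delta$.

Let $E_y$ be the event that $Z_n=Z_0$ and that, for each $j=1,\dots,b$, the chain spells $y^j$ at the times $j(b+\kappa)-b,\dots,j(b+\kappa)$. These windows leave $b+1$ gaps in $[0,n]$. Each gap has at least $\kappa$ steps, since $n\ge(b+\kappa)^2\ge b(b+\kappa)+\kappa$.

Condition on $Z_0$ and apply the Markov property. Window $j$ contributes the factor $P[y^j]$, and each gap contributes an entry of some $P^t$ with $t\ge\kappa$. If $y\in G$, then $q(y)>0$, so all its transitions lie in the support of $\nu$. Therefore (A.1) and Cauchy–Schwarz give

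$$\mathbb P(E_y)\ \ge\ \delta^{b+1}\prod_{j=1}^bP[y^j]\ \ge\ \delta^{b+1}q(y)\,e^{-b^2\langle g,\Lambda(y)\rangle}\ \ge\ \delta^{b+1}q(y)\,e^{-b^2(I(\nu)+\varepsilon\|g\|)}.\tag{A.3}$$

**Step IV: The lower bound.** On $E_y$ the trajectory is closed, so $L_n\in\mathcal M_c$. Also $L_n=\frac{b^2}{n}\Lambda(y)+(1-\frac{b^2}{n})\rho$, where $\rho$ is the empirical law of the transitions in the gaps. For $y\in G$ this yields

$$\|L_n-\nu\|\le r_n:=\varepsilon+2(1-b^2/n).$$

The events $E_y$ are disjoint, so summing (A.3) over $G$ gives

$$\mathbb P\big(L_n\in\mathcal M_c,\ \|L_n-\nu\|\le r_n\big)\ \ge\ \tfrac12\,\delta^{b+1}\,e^{-b^2(I(\nu)+\varepsilon\|g\|)}.\tag{A.4}$$

As $n\to\infty$, we have $b^2/n\to1$, while $b/n$, $\varepsilon$ and $r_n$ tend to $0$. If $\nu\in\mathcal O^\circ$, the event in (A.4) therefore implies $L_n\in\mathcal O$ for all large $n$, and

$$\liminf_{n\to\infty}\frac1n\log\mathbb P(L_n\in\mathcal O)\ge-I(\nu).$$

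This is trivially true when $I(\nu)=\infty$. Taking the supremum over $\nu\in\mathcal O^\circ$ proves (4.2). □

## B Proof of Proposition 5.1

The event in the proposition forces $P\notin\mathcal U_\beta$, that is, $\mathsf D(L_n\|P)>\beta$. By (A.2), each such value of $L_n$ has probability at most $e^{-n\beta}$. There are at most $(n+1)^{m^2}$ values. □

## C The Other Normalization

After a shift of the time index, the measure displayed in the theorem of Banerjee et al. is $\widetilde L_n=\frac{n-1}{n}L_{n-1}$, with $\widetilde L_1=0$. For $\{\widetilde L_n\in\mathcal O\}$ to be nonempty, $\mathcal O$ must be allowed to contain measures of mass other than one. So let $\mathcal O$ be any subset of the cone of balanced nonnegative measures, and take its interior in that cone. Define $I$ there by the same formula, so that $I(c\nu)=cI(\nu)$ for $c>0$ and $I(0)=0$.

*The upper bound holds unchanged.* For $n\ge2$, (A.2) shows that a balanced value $\tilde\nu=\frac{n-1}{n}\nu$ of $\widetilde L_n$ has probability at most $e^{-(n-1)I(\nu)}=e^{-nI(\tilde\nu)}$. There are at most $n^{m^2}$ values. The case $n=1$ follows from $I(0)=0$.

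*The lower bound holds with the infimum over probability measures in $\mathcal O^\circ$.* Apply (A.4) at time $n-1$. On that event $\widetilde L_n$ is balanced and within $r_{n-1}+1/n$ of $\nu$, so Step IV concludes as before.

The restriction to probability measures cannot be dropped. The balanced measures of mass greater than one form an open subset of the cone that contains points of finite cost, yet $\widetilde L_n$ never lies in it. □
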